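# An Optimal Lyusternik–Graves Theorem for the Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized proximal point method $y_n\in T(x_{n+1})+g_n(x_{n+1}-x_n)$. Here $T$ is a set-valued mapping between Banach spaces with locally closed graph, and the functions $g_n$ vanish at $0$ and have bounded Lipschitz constants $\lambda_n$. Aragón Artacho and Gaydu proved that, for constant $y_n$, the set of convergent iterates has the Aubin property if $T$ is metrically regular with modulus $\kappa$ and $\kappa\sup_n\lambda_n<1/2$. We find the weakest condition on $\kappa$ and $(\lambda_n)$ under which this holds for all such $T$ and $g_n$. We also obtain the best possible Lipschitz moduli and allow convergent perturbations $y_n$. Conversely, the Aubin property with respect to the sequence $(y_n)$ forces the existence of linearly convergent iterates, with an explicit rate and no smallness assumption on $\lambda_n$. The threshold $1/2$ is shown to be exact for every strongly regular $T$ with $\kappa>0$. For the classical method in Hilbert spaces, with constant parameter $\lambda$ and constant perturbation, the worst modulus grows like $(1-2\kappa\lambda)^{-1/2}$ instead of $(1-2\kappa\lambda)^{-1}$.

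**Key words:** Proximal point algorithm, generalized equations, metric regularity, strong regularity, Aubin property.

**AMS Subject Classification:** 49J53, 49J40, 90C48.

## 1 Introduction

The proximal point method was introduced by Martinet [14] and developed by Rockafellar [18] to solve $0\in T(x)$ for a maximal monotone mapping $T$ on a Hilbert space. Given a starting point $x_0$ and positive numbers $\lambda_n$, its iterates satisfy
$$0\in\lambda_n(x_{n+1}-x_n)+T(x_{n+1}).\tag{1.1}$$
Without monotonicity, local convergence can be derived from regularity of $T$, as Pennanen [16] did under strong regularity. In [2, 4], multiplication by $\lambda_n$ is replaced by a function $g_n$ with Lipschitz constant $\lambda_n$, so that $T$ may act between two Banach spaces, and linear convergence is obtained under metric regularity. We consider this method in the form
$$y_n\in T(x_{n+1})+g_n(x_{n+1}-x_n),\qquad n=0,1,2,\dots,\tag{1.2}$$
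where $y_n$ represents a perturbation of the problem together with the error made at step $n$.

Following work on Newton's method [1, 8], Aragón Artacho and Gaydu [3] studied the set $\Gamma(u,y)$ of convergent solutions of (1.2) with $x_0=u$ and $y_n\equiv y$. Their main result [3, Theorem 3.3] states that if $T$ is metrically regular around $(\bar x,0)$ with modulus $\bar\kappa$, and $\theta:=\bar\kappa\sup_n\lambda_n<1/2$, then $\Gamma$ has the Aubin property, with partial moduli
$$\widehat{\operatorname{lip}}_u\Gamma\le\frac{\theta}{1-\theta},\qquad \widehat{\operatorname{lip}}_y\Gamma\le\frac{\bar\kappa(3-4\theta)}{1-2\theta}.\tag{1.3}$$
Conversely, the Aubin property of $\Gamma$ implies metric regularity of $T$, with $\bar\kappa\le\widehat{\operatorname{lip}}_y\Gamma$. The two estimates in $y$ differ by a factor of three as $\theta\to0$, and the converse gives no information on the restriction $\theta<1/2$. We know of no later improvement of this theorem.

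In the present paper we give it an optimal form. When $\bar\kappa\lambda_n<1$ for all $n$, put
$$s_0=0,\qquad s_{n+1}=\frac{1+\bar\kappa\lambda_ns_n}{1-\bar\kappa\lambda_n}.$$
We prove that boundedness of $(s_n)$ suffices for the Aubin property, even with step-dependent convergent perturbations, and that $\widehat{\operatorname{lip}}_y\Gamma\le\bar\kappa\sup_ns_n$. This condition allows $\bar\kappa\lambda_n$ to be close to $1$ for most $n$. When $\theta<1/2$, our bound removes the factor $3-4\theta$ from (1.3). A single mapping in the plane shows, for all sequences $(\lambda_n)$, that neither the condition nor the bound can be improved. If step-dependent perturbations are admitted, *every* strongly regular mapping with $\bar\kappa>0$ is extremal for a suitable choice of $g_n$.

We also prove a converse which needs no smallness assumption. If the convergent iterates have Aubin modulus $\ell$ with respect to the sequence $(y_n)$, and $\lambda=\sup_n\lambda_n<\infty$, then every nearby solution can be approached at any linear rate greater than $\lambda\ell/(1+\lambda\ell)$. When $g_n$ does not depend on $n$, this leads to a necessary and sufficient condition for the Aubin property with step-dependent perturbations.

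The converse is a set-valued nonlinear counterpart of Perron's principle [17] that bounded responses to bounded inputs imply exponential estimates; see [5] for linear difference equations. Our result on strongly regular mappings is modeled on the radius theorems of [6, 10, 11]. Convergence of the proximal point method has been studied further under various monotonicity or Minty-type hypotheses [9, 13], and with nonvanishing errors in [12]. Those results do not concern the Aubin property of the set of iterates.

Section 2 collects the definitions we need, and Section 3 contains the main theorem. Section 4 establishes its optimality. Section 5 treats the classical method with a constant parameter in Hilbert spaces.

## 2 Background material

The spaces $X$ and $Y$ are real Banach spaces, $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$, $d(x,\emptyset)=\infty$, and $t_+=\max\{t,0\}$. We write $cl_\infty(X)$ for the space of convergent sequences in $X$ with the supremum norm. A set is locally closed around one of its points if its intersection with some closed ball centered at that point is closed.

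**Definition 2.1.** A mapping $F:X\rightrightarrows Y$ is *metrically regular* around $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $\kappa>0$,
$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
The infimum of such $\kappa$ is the modulus $\operatorname{reg}F(\bar x,\bar y)$. The mapping is *strongly regular* if, in addition, the graph of $F^{-1}$ coincides near $(\bar y,\bar x)$ with the graph of a function.

A mapping $G$ has the *Aubin property* around $(\bar p,\bar z)\in\operatorname{gph}G$ if, for some $\ell$,
$$d(z,G(p'))\le\ell\|p'-p\|\quad\text{for all }p,p'\text{ near }\bar p\text{ and }z\in G(p)\text{ near }\bar z .$$
The infimum of such $\ell$ is its modulus. If $\ell$ exceeds the modulus then, on suitable neighborhoods, some $z'\in G(p')$ satisfies $\|z'-z\|\le\ell\|p'-p\|$.

For a mapping $H(p,q)$, the *partial Aubin property* with respect to $p$ requires the same inequality for $H(\cdot,q)$, with constant and neighborhoods independent of $q$ near its reference value. Its modulus is denoted by $\widehat{\operatorname{lip}}_pH$.

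Metric regularity of $F$ is equivalent to the Aubin property of $F^{-1}$, with the same modulus [7]. In particular, for strongly regular $F$, the modulus is the Lipschitz modulus at $\bar y$ of the single-valued localization of $F^{-1}$.

The following criterion [15, Theorem 4.5] is used only in Section 5.

**Theorem 2.2.** *Let $F$ act between Hilbert spaces and have locally closed graph around $(\bar x,\bar y)$. Then $\operatorname{reg}F(\bar x,\bar y)$ is the infimum of all $\kappa>0$ such that $\|y^*\|\le\kappa\|x^*\|$ for every Fréchet normal $(x^*,y^*)$ to $\operatorname{gph}F$ at every point of the graph in some neighborhood of $(\bar x,\bar y)$.*

## 3 Lipschitzian behavior of proximal iterates

From now on, $T:X\rightrightarrows Y$ has locally closed graph around $(\bar x,0)\in\operatorname{gph}T$. The functions $g_n:X\to Y$ satisfy $g_n(0)=0$ and are Lipschitz continuous with constants $\lambda_n>0$ on a common ball around $0$. We assume that $\lambda:=\sup_n\lambda_n<\infty$.

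For $u\in X$ and $\eta=\{y_0,y_1,\dots\}\in cl_\infty(Y)$, define
$$\Sigma(u,\eta):=\big\{\xi=\{x_1,x_2,\dots\}\in cl_\infty(X)\ \big|\ (1.2)\text{ holds with }x_0=u\big\}.$$
Thus $\Gamma(u,y)=\Sigma(u,\{y,y,\dots\})$. All Aubin properties of $\Sigma$ and $\Gamma$ are understood around $((\bar x,0),\bar\xi)$, where $\bar\xi=\{\bar x,\bar x,\dots\}$. Each such property of $\Sigma$ passes to $\Gamma$ with no increase in the modulus.

Let $\kappa\ge0$. If $\kappa\lambda_n<1$ for all $n$, set
$$q_n:=\frac{\kappa\lambda_n}{1-\kappa\lambda_n},\qquad Q(m,n):=q_m\cdots q_{n-1},\qquad s_n:=\sum_{k=0}^{n-1}(1+q_k)Q(k+1,n),$$
with $Q(m,m)=1$. Then $s_0=0$ and
$$s_{n+1}=1+q_n(1+s_n),\tag{3.1}$$
which is the recursion of the introduction. Define
$$P(\kappa):=\sup_{n\ge1}Q(0,n),\qquad L(\kappa):=\sup_ns_n,$$
and put $L(\kappa):=\infty$ if $\kappa\lambda_n\ge1$ for some $n$. If $\theta=\kappa\lambda<1/2$, induction gives
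$$P(\kappa)\le\frac\theta{1-\theta},\qquad L(\kappa)\le\frac1{1-2\theta},\tag{3.2}$$
with equalities when $\lambda_n\equiv\lambda$.

We begin with two lemmas. The first assertion of the first one is a standard fact about scalar difference equations.

**Lemma 3.1.** *One has $L:=L(\kappa)<\infty$ if and only if $\kappa\lambda<1$ and $Q(m,n)\le C\rho^{n-m}$ for some $C>0$, some $\rho<1$ and all $n\ge m$. In this case one can take $C=1+L$ and $\rho=(L-1)/(L+1)$. Moreover, $L(\kappa')\to L(\kappa)$ and $P(\kappa')\to P(\kappa)$ as $\kappa'\downarrow\kappa$.*

*Proof.* Sufficiency follows from the definition of $s_n$. Suppose that $L<\infty$. Then $(1-\kappa\lambda_n)^{-1}=1+q_n\le s_{n+1}\le L$, so $\kappa\lambda<1$. The numbers $t_n:=1+s_n$ lie in $[1,1+L]$ and satisfy $q_nt_n=t_{n+1}-2\le\rho t_{n+1}$. Hence $Q(m,n)\le\rho^{n-m}t_n/t_m\le(1+L)\rho^{n-m}$.

Let primes denote the quantities associated with $\kappa'>\kappa$, and fix $\sigma>0$. For $\kappa'$ close to $\kappa$ we have $q_n'\le q_n+2\sigma/((1+\sigma)(1+L))$ for all $n$. If $t_n'\le(1+\sigma)t_n$, then
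$$t'_{n+1}\le2+(1+\sigma)q_nt_n+2\sigma=(1+\sigma)t_{n+1}.$$
Thus $t_n\le t_n'\le(1+\sigma)t_n$ for all $n$, and $L(\kappa')\to L$. The products $Q'(0,n)$ then decay geometrically, uniformly for $\kappa'$ near $\kappa$. Each is continuous in $\kappa'$, so $P(\kappa')\to P(\kappa)$. $\square$

For example, if $(\lambda_n)$ is periodic and $\kappa\lambda<1$, then $L(\kappa)$ is finite exactly when the product of the $q_n$ over a period is less than $1$. One may therefore have $\kappa\lambda_n=0.99$ at all but one step of each period, provided the remaining constant is small enough.

The next lemma compares solutions of (1.2) without regard to convergence. Its proof is the usual Lyusternik–Graves iteration; compare [3, Lemma 3.1 and (3.15)].

**Lemma 3.2.** *Let $\kappa>\operatorname{reg}T(\bar x,0)$ and $L:=L(\kappa)<\infty$. There is $\delta>0$ with the following property. Let $m\ge0$, and suppose that $x_n\in\mathbb B_\delta(\bar x)$ and $y_n\in\mathbb B_\delta(0)$ satisfy (1.2) for $n\ge m$. Given $x_m'\in\mathbb B_\delta(\bar x)$ and $y_n'\in\mathbb B_\delta(0)$, $n\ge m$, there are $x'_{m+1},x'_{m+2},\dots$ satisfying (1.2) with perturbations $y_n'$ and*
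$$\|x_n'-x_n\|\le Q(m,n)\|x_m'-x_m\|+\kappa\sum_{k=m}^{n-1}(1+q_k)Q(k+1,n)\|y_k'-y_k\|.\tag{3.3}$$

*Proof.* Choose $a>0$ such that the $g_n$ are $\lambda_n$-Lipschitz on $\mathbb B_a(0)$, the set $W:=\operatorname{gph}T\cap(\mathbb B_a(\bar x)\times\mathbb B_a(0))$ is closed, and
$$\text{for }(z,w)\in W\text{ and }w'\in\mathbb B_a(0)\text{ there is }z'\in T^{-1}(w')\text{ with }\|z'-z\|\le\kappa\|w'-w\|.\tag{3.4}$$
Put $K:=2(1+L+\kappa L)$ and take $\delta>0$ with $\delta+2(1+\lambda)(K+1)\delta\le a$. By Lemma 3.1, the right side of (3.3) is at most $K\delta$.

Suppose that $x_n'$ has been constructed. Set $z_0:=x_{n+1}$ and $w_0:=y_n-g_n(x_{n+1}-x_n)$. Using (3.4), choose successively
$$w_{j+1}:=y_n'-g_n(z_j-x_n'),\qquad z_{j+1}\in T^{-1}(w_{j+1}),\qquad\|z_{j+1}-z_j\|\le\kappa\|w_{j+1}-w_j\|.$$
With $\beta:=\|y_n'-y_n\|+\lambda_n\|x_n'-x_n\|$, induction gives $\|z_{j+1}-z_j\|\le\kappa\beta(\kappa\lambda_n)^j$. Consequently,
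$$\|z_j-x_{n+1}\|\le\frac{\kappa\beta}{1-\kappa\lambda_n}=q_n\|x_n'-x_n\|+\kappa(1+q_n)\|y_n'-y_n\|.$$
The last expression is at most the right side of (3.3) at index $n+1$. Hence $z_j$ and $x_n'$ lie in $\mathbb B_{(K+1)\delta}(\bar x)$, so $\|z_j-x_n'\|\le a$ and $\|w_{j+1}\|\le a$. This justifies every step of the construction. The sequence $(z_j)$ is Cauchy and, since $W$ is closed, its limit is the required $x_{n+1}'$. $\square$

We say that the method *forgets its initial point at rate $\rho\in(0,1)$* if there are $C,\delta>0$ such that, whenever $u,u'\in\mathbb B_\delta(\bar x)$, $\eta\in\mathbb B_\delta(0)$ and $\xi\in\Sigma(u,\eta)\cap\mathbb B_\delta(\bar\xi)$, some $\xi'\in\Sigma(u',\eta)$ satisfies
$$\|x_n'-x_n\|\le C\rho^n\|u'-u\|\quad\text{for all }n\ge1.$$
Taking $\xi$ constant, we see that every solution of $y\in T(x)$ with $(x,y)$ near $(\bar x,0)$ is then the R-linear limit of a proximal sequence from any nearby initial point.

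We can now state the main result.

**Theorem 3.3.** *Under the standing assumptions, the following assertions hold.*

(i) *If $T$ is metrically regular around $(\bar x,0)$ with modulus $\bar\kappa$ and $L(\bar\kappa)<\infty$, then $\Sigma$ and $\Gamma$ have the Aubin property, with*
$$\widehat{\operatorname{lip}}_u\Gamma\le\widehat{\operatorname{lip}}_u\Sigma\le P(\bar\kappa),\qquad\widehat{\operatorname{lip}}_y\Gamma\le\widehat{\operatorname{lip}}_\eta\Sigma\le\bar\kappa L(\bar\kappa).\tag{3.5}$$
*In particular, if $\theta=\bar\kappa\lambda<1/2$, then $\widehat{\operatorname{lip}}_y\Gamma\le\bar\kappa/(1-2\theta)$.*

(ii) *Conversely, suppose that $\Sigma$ has the partial Aubin property with respect to $\eta$, with modulus $\ell$. Then $T$ is metrically regular around $(\bar x,0)$ with modulus at most $\ell$, and the method forgets its initial point at every rate $\rho$ with*
$$\frac{\lambda\ell}{1+\lambda\ell}<\rho<1.$$

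*Proof.* (i) Take $\kappa>\bar\kappa$ with $L:=L(\kappa)<\infty$, which is possible by Lemma 3.1. Let $\delta$, $K$ and $W$ be as in the proof of Lemma 3.2, and put $\mu:=\delta/(1+K)$. Fix $u,u'\in\mathbb B_\mu(\bar x)$, $\eta,\eta'\in\mathbb B_\mu(0)$, $\xi\in\Sigma(u,\eta)\cap\mathbb B_\mu(\bar\xi)$ and $\varepsilon>0$. Write $D:=\|u'-u\|$ and $\Delta:=\|\eta'-\eta\|_\infty$.

Let $x,y,y'$ be the limits of $\xi,\eta,\eta'$. Since $g_n(x_{n+1}-x_n)\to0$ and $W$ is closed, we have $y\in T(x)$. By (3.4), there is $x'\in T^{-1}(y')$ with $\|x'-x\|\le\kappa\Delta$; in particular, $x'\in\mathbb B_\delta(\bar x)$. Choose $N\ge1$ such that $\|x_n-x\|\le\varepsilon$ and $\|y_n'-y'\|\le\varepsilon$ for $n\ge N$.

As in [3], we first follow $\xi$ and then steer toward $x'$. Lemma 3.2 with $m=0$ gives iterates $x_1',\dots,x_N'\in\mathbb B_\delta(\bar x)$ for the data $(u',\eta')$ such that
$$\|x_n'-x_n\|\le Q(0,n)D+\kappa s_n\Delta,\qquad n\le N.\tag{3.6}$$
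To continue from $x_N'$, apply Lemma 3.2 with $m=N$, using as reference the constant sequence $x'$ with constant perturbation $y'$. By Lemma 3.1, the sum in (3.3) is then dominated by the convolution of a geometric sequence with a null sequence. Hence $x_n'\to x'$, and $\xi':=\{x_n'\}$ belongs to $\Sigma(u',\eta')$. For $n>N$ we also obtain
$$\|x_n'-x'\|\le Q(N,n)\big(Q(0,N)D+\kappa(1+s_N)\Delta+\varepsilon\big)+\kappa L\varepsilon .$$
By (3.1), $s_{N+1}-1=q_N(1+s_N)$ and $s_{n+1}-1\ge q_n(s_n-1)$. Therefore
$$Q(N,n)(1+s_N)\le s_n-1\quad\text{for }n>N.$$
The saving of one unit here pays for the distance between the two limits. Indeed, $\|x'-x_n\|\le\kappa\Delta+\varepsilon$, so
$$\|x_n'-x_n\|\le Q(0,n)D+\kappa s_n\Delta+(2+L+\kappa L)\varepsilon,\qquad n>N.$$
Combining this with (3.6) and letting $\varepsilon\downarrow0$ yields
$$d(\xi,\Sigma(u',\eta'))\le P(\kappa)D+\kappa L(\kappa)\Delta.$$
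This is the Aubin property. Letting $\kappa\downarrow\bar\kappa$ gives (3.5), by Lemma 3.1. The last assertion follows from (3.2).

(ii) Metric regularity is obtained as in [3, Theorem 3.3(ii)]. Let $\ell'>\ell$, let $(x,y)\in\operatorname{gph}T$ be near $(\bar x,0)$, and let $y'$ be near $0$. The constant sequence $x$ lies in $\Gamma(x,y)$, so some element of $\Gamma(x,y')$ is within $\ell'\|y'-y\|$ of it. The limit of that element lies in $T^{-1}(y')$. Thus $\operatorname{reg}T(\bar x,0)\le\ell$.

For the assertion on the rate, choose $\ell'>\ell$, $\sigma$ and $c$ such that
$$\frac{\lambda\ell'}{1+\lambda\ell'}<\sigma<\rho,\qquad c:=\lambda\ell'\,\frac{1-\sigma}{\sigma}<1.$$
Take $a>0$ so small that the partial Aubin inequality is attained with constant $\ell'$ on balls of radius $a$, the $g_n$ are $\lambda_n$-Lipschitz on $\mathbb B_{2a}(0)$, and $\operatorname{gph}T\cap(\mathbb B_a(\bar x)\times\mathbb B_{a+2\lambda a}(0))$ is closed. Choose $\delta>0$ with
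$$\delta+2\lambda\delta\Big(1+\frac{\ell'}{1-c}\Big)\le a.\tag{3.7}$$
Fix $u,u'\in\mathbb B_\delta(\bar x)$, $\eta\in\mathbb B_\delta(0)$ and $\xi\in\Sigma(u,\eta)\cap\mathbb B_\delta(\bar\xi)$.

Call $\zeta=\{z_n\}$ an *$r$-approximation* if $\zeta\in\Sigma(u',\eta+e)$ for a finitely supported sequence $e=\{e_n\}$ with $\|e_n\|\le r\rho^n$. The sequence $\xi$ is a $\lambda\|u'-u\|$-approximation, with the single error $e_0=g_0(x_1-u')-g_0(x_1-u)$.

*Claim.* If $\zeta$ is an $r$-approximation, $\|\zeta-\bar\xi\|_\infty+\ell'r\le a$ and $\delta+r\le a$, then there is a $cr$-approximation $\zeta'$ with
$$\|z'_{n+1}-z_{n+1}\|\le\ell'r\rho^n\quad\text{for all }n\ge0.$$

To prove the claim, suppose that $e_n=0$ for $n>J$. Since $\sigma<\rho$, there is $M>J+1$ with $\lambda\ell'\rho^J\sigma^{M-1-J}\le c\rho^M$. Define the nonincreasing sequence
$$\omega_j:=\begin{cases}r\rho^j,&j\le J,\\ r\rho^J\sigma^{j-J},&J<j<M,\\0,&j\ge M,\end{cases}$$
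and the shortened errors $e^{(j)}_n:=(1-\omega_j/\|e_n\|)_+e_n$, taken to be $0$ when $e_n=0$. Then
$$e^{(j)}=e\ \ (j\ge M),\qquad e^{(j)}_j=0,\qquad\|e^{(j)}-e^{(j+1)}\|_\infty\le\omega_j-\omega_{j+1}.$$
Put $\zeta^{(j)}:=\zeta$ for $j\ge M$. For $j=M-1,\dots,0$, the partial Aubin property gives $\zeta^{(j)}\in\Sigma(u',\eta+e^{(j)})$ with
$$\|\zeta^{(j)}-\zeta^{(j+1)}\|_\infty\le\ell'(\omega_j-\omega_{j+1}).$$
In particular, $\|\zeta^{(j)}-\zeta\|_\infty\le\ell'\omega_j$, so all these sequences remain in $\mathbb B_a(\bar\xi)$.

Now take the diagonal $z'_{n+1}:=z^{(n)}_{n+1}$, with the convention $z_0'=z^{(j)}_0=u'$. It agrees eventually with $\zeta$ and satisfies the distance estimate of the claim. Because $e^{(n)}_n=0$, we have $\zeta'\in\Sigma(u',\eta+e')$, where
$$e_n':=g_n(z'_{n+1}-z_n')-g_n(z'_{n+1}-z_n^{(n)}).$$
Here $e_0'=0$. For $n\ge1$ we have $z_n'=z_n^{(n-1)}$, so $\|e_n'\|\le\lambda\ell'(\omega_{n-1}-\omega_n)$. If $n<M$, then $\omega_{n-1}\le\omega_n/\sigma$, and this bound is at most $c\,\omega_n\le cr\rho^n$. If $n=M$, it is at most $cr\rho^M$ by the choice of $M$. If $n>M$, it vanishes. The claim is proved.

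Apply the claim repeatedly, starting from $\xi$, with $r=c^i\lambda\|u'-u\|$ for $i=0,1,\dots$. Its hypotheses hold at every stage by (3.7). The approximations converge uniformly to a sequence $\xi'\in cl_\infty(X)$, and their errors tend to zero. Local closedness gives $\xi'\in\Sigma(u',\eta)$, and
$$\|x'_{n+1}-x_{n+1}\|\le\frac{\lambda\ell'}{1-c}\,\rho^n\|u'-u\|\quad\text{for all }n\ge0.\qquad\square$$

When $g_n$ does not depend on $n$, assertion (ii) can be completed to a characterization, whatever the size of $\lambda$.

**Theorem 3.4.** *Suppose that $g_n=g$ for all $n$. Then $\Sigma$ has the Aubin property if and only if the following three conditions hold:*

(a) *$T$ is metrically regular around $(\bar x,0)$;*

(b) *the one-step mapping $\Pi(u,y):=\{x\mid y\in T(x)+g(x-u)\}$ has the partial Aubin property with respect to $y$ around $((\bar x,0),\bar x)$;*

(c) *the method forgets its initial point at some rate $\rho<1$.*

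*Proof.* Suppose that $\Sigma$ has the Aubin property. Theorem 3.3(ii) gives (a) and (c). If $x\in\Pi(u,y)$ and $w:=y-g(x-u)$, the constant sequence $x$ belongs to $\Sigma(u,\{y,w,w,\dots\})$. Replacing the first perturbation by $y'$ and looking at the first iterate gives (b).

Conversely, assume (a)–(c), and let $\xi\in\Sigma(u,\eta)$, with $u,\eta,\xi$ close to their reference values. If only $y_k$ is changed, to $y_k'$, we can keep $x_1,\dots,x_k$, choose a new point in $\Pi(x_k,y_k')$ by (b), and continue from it by (c). Condition (c) applies to tails because $g$ is independent of $n$. The new sequence converges, and for $n>k$ its $n$th term has moved by at most a constant times $\rho^{n-k}\|y_k'-y_k\|$.

Now change $u$ to $u'$ using (c), and then change $y_0,y_1,\dots$ in turn. Each iterate is modified finitely many times. We obtain a solution of (1.2) for $(u',\eta')$, not necessarily convergent, with
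$$\|x_n'-x_n\|\le C'\Big(\rho^n\|u'-u\|+\sum_{k<n}\rho^{n-k}\|y_k'-y_k\|\Big)\tag{3.8}$$
for a fixed constant $C'$. The intermediate sequences obey the same bound, so they stay in the neighborhoods required by (b) and (c) when the data are close enough to their reference values.

Estimate (3.8) is available from any starting index. Use it in place of Lemma 3.2 in the proof of Theorem 3.3(i), with any $\kappa>\operatorname{reg}T(\bar x,0)$. The first stage gives $\|x_n'-x_n\|\le B:=C'(D+\Delta/(1-\rho))$ for $n\le N$. The second gives $x_n'\to x'$ and
$$\|x_n'-x_n\|\le C'\Big(B+\kappa\Delta+\varepsilon+\frac\varepsilon{1-\rho}\Big)+\kappa\Delta+\varepsilon,\qquad n>N.$$
Letting $\varepsilon\downarrow0$ proves the Aubin property. $\square$

**Remark 3.5.** The rate in Theorem 3.3(ii) cannot be lowered. For $T(x)=x/\kappa$ and $g_n(x)=\lambda x$ on $\mathbb R$, the iteration is $x_{n+1}=(\kappa\lambda x_n+\kappa y_n)/(1+\kappa\lambda)$. Here $\ell=\kappa$, and the exact rate is $\lambda\ell/(1+\lambda\ell)$.

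## 4 Optimality of the estimates

We first show that Theorem 3.3(i) is optimal even for constant perturbations and the classical method.

**Theorem 4.1.** *Let $\kappa>0$ and let $X=Y=\mathbb R^2$ carry the $\ell_1$ norm. There is a mapping $T$ with closed graph, strongly regular around $(0,0)$ with modulus $\kappa$, which has the following property. For every bounded sequence of positive numbers $\lambda_n$ and $g_n:=\min\{\lambda_n,1/\kappa\}I$, the mapping $\Gamma$ has the Aubin property if and only if $L(\kappa)<\infty$. In that case,*
$$\widehat{\operatorname{lip}}_u\Gamma=P(\kappa),\qquad\widehat{\operatorname{lip}}_y\Gamma=\kappa L(\kappa).$$

*Proof.* For $\alpha,\beta\in(0,1]$, let $T:=S^{-1}$, where
$$S(w_1,w_2):=\big(-\kappa\operatorname{sgn}(w_1)(\alpha|w_1|-\beta|w_2|)_+,\ 0\big).\tag{4.1}$$
The first component of $S$ is continuous, positively homogeneous and piecewise linear, with gradients $0$ and $-\kappa(\alpha,\pm\beta)$. Thus $T$ is strongly regular, with modulus $\kappa\max\{\alpha,\beta\}$ for the $\ell_1$ norm and $\kappa(\alpha^2+\beta^2)^{1/2}$ for the Euclidean norm.

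Let $u=(t_0,0)$ and $y=(0,h)$, with $t_0>0$ and $h\ge0$, and put $\theta_n:=\min\{\kappa\lambda_n,1\}$. All iterates have the form $x_n=(t_n,0)$, and (1.2) becomes
$$t_{n+1}=\operatorname{sgn}(t_{n+1}-t_n)\big(\alpha\theta_n|t_{n+1}-t_n|-\kappa\beta h\big)_+.\tag{4.2}$$
If $\alpha\theta_n<1$, the right side is a contraction in $t_{n+1}$, so the solution is unique. If also $\alpha\theta_n|t_n|>\kappa\beta h$, substitution shows that $t_{n+1}$ and $t_n$ have opposite signs and
$$(1-\alpha\theta_n)|t_{n+1}|=\alpha\theta_n|t_n|-\kappa\beta h.\tag{4.3}$$

Take $\alpha=\beta=1$, and suppose that $\Gamma$ has the Aubin property. Then $\Gamma(u,0)\ne\emptyset$ for small $t_0$. If $m$ were the first index with $\theta_m=1$, then for $h=0$ we would have $t_m\ne0$ by (4.3), whereas (4.2) forces $t_m=0$. Hence $\kappa\lambda_n<1$ for all $n$. For each $n$ and all sufficiently small $h\ge0$, (4.3) now gives
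$$t_n=(-1)^n\big(Q(0,n)t_0-\kappa s_nh\big).$$
The only element $\xi$ of $\Gamma(u,0)$ therefore has norm $P(\kappa)t_0$. Comparing it with $\bar\xi\in\Gamma(0,0)$ gives $\widehat{\operatorname{lip}}_u\Gamma\ge P(\kappa)$, so $P(\kappa)$ is finite and $\xi\to\bar\xi$ as $t_0\downarrow0$.

Moreover, $d(\xi,\Gamma(u,(0,h)))\ge\kappa s_nh$ for small $h$. Thus $\widehat{\operatorname{lip}}_y\Gamma\ge\kappa s_n$ for every $n$. The remaining assertions follow from Theorem 3.3(i). $\square$

We next show that, once step-dependent perturbations are admitted, every strongly regular mapping with positive modulus is extremal. The device of gluing rank-one functions at different scales comes from the radius theorems in [10, 11].

**Theorem 4.2.** *Let $T$ be strongly regular around $(\bar x,0)$ with modulus $\kappa>0$. There is a $1$-Lipschitz function $g:X\to Y$ with $g(0)=0$ such that the following assertions hold for every bounded sequence of positive numbers $\lambda_n$ and $g_n:=\min\{\lambda_n,1/\kappa\}g$.*

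(i) *The mapping $\Sigma$ has the Aubin property if and only if $L(\kappa)<\infty$. In that case, $\widehat{\operatorname{lip}}_u\Gamma=P(\kappa)$ and $\widehat{\operatorname{lip}}_\eta\Sigma=\kappa L(\kappa)$.*

(ii) *If $\lambda_n\equiv\lambda$ and $\kappa\lambda>1/2$, then $\Gamma$ does not have the Aubin property.*

*Consequently, the supremum of the numbers $\lambda$ such that $\Gamma$ has the Aubin property for all choices of $\lambda$-Lipschitz functions $g_n$ vanishing at $0$ equals $1/(2\kappa)$.*

*Proof.* Let $S$ be the single-valued localization of $T^{-1}$. There are points $w_k\to0$, unit vectors $v_k\in Y$ and unit functionals $x_k^*\in X^*$ such that
$$\varphi_k(t):=\langle x_k^*,S(w_k+tv_k)-S(w_k)\rangle$$
is differentiable at $0$ and $\varphi_k'(0)\to\kappa$. To see this, take pairs of points tending to $0$ on which the difference quotients of $S$ tend to $\kappa$ in norm, and choose norming functionals for the differences. Along each joining segment, the resulting scalar Lipschitz function has, at some point, a derivative at least as large as its difference quotient. These derivatives are bounded above by local Lipschitz constants of $S$, which tend to $\kappa$.

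Choose $\delta_k>0$ successively so small that
$$|\varphi_k(t)-\varphi_k'(0)t|\le\delta_k/k\quad\text{for }|t|\le k\delta_k,\tag{4.4}$$
and so that $r_k:=\delta_k/k$ and $R_k:=2k\delta_k$ satisfy $R_{k+1}\le r_k$. Set
$$m_k(z):=\big(\min\{\|z\|-r_k,\,R_k-\|z\|\}\big)_+,\qquad\psi_k(z):=\max\big\{-m_k(z),\min\{m_k(z),\langle x_k^*,z\rangle\}\big\},$$
and $g:=-\sum_k\psi_kv_k$. Each $\psi_k$ is $1$-Lipschitz and vanishes outside the annulus $r_k<\|z\|<R_k$. These annuli are disjoint. If $z$ and $z'$ lie in different annuli, with indices $k$ and $j$, then
$$\|g(z)-g(z')\|\le m_k(z)+m_j(z')\le\big|\|z\|-\|z'\|\big|.$$
Hence $g$ is $1$-Lipschitz, and $g(0)=0$. Considering the cases $\|z\|\le r_k$ and $\|z\|>r_k$ separately gives
$$\|g(z)+\langle x_k^*,z\rangle v_k\|\le2\delta_k/k\quad\text{for }\|z\|\le k\delta_k.\tag{4.5}$$

Replacing $\lambda_n$ by $\min\{\lambda_n,1/\kappa\}$, we may assume that $\theta_n:=\kappa\lambda_n\le1$. Choose unit vectors $z_k$ with $\langle x_k^*,z_k\rangle\to1$. The constant sequence $S(w_k)$ belongs to $\Gamma(S(w_k),w_k)$. Perturb its initial point to $S(w_k)+\alpha\delta_kz_k$ and its $n$th perturbation to $w_k+\beta_n\delta_kv_k$, where $\alpha\in\{0,1\}$ and $(\beta_n)$ is a finitely supported sequence in $[-1,1]$.

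Suppose that, for all large $k$, the perturbed problem has iterates $x_n^k$ with
$$\sup_{n\ge1}\|x_n^k-S(w_k)\|\le M\delta_k,\tag{4.6}$$
where $M$ is independent of $k$. Put $a_n^k:=\langle x_k^*,x_n^k-S(w_k)\rangle/\delta_k$. For large $k$,
$$x^k_{n+1}=S\big(w_k+\beta_n\delta_kv_k-\lambda_ng(x^k_{n+1}-x_n^k)\big).$$
By (4.4), (4.5) and the Lipschitz continuity of $S$,
$$a^k_{n+1}=\varphi_k'(0)\big(\beta_n+\lambda_n(a^k_{n+1}-a_n^k)\big)+O(1/k).$$
A diagonal subsequence therefore yields numbers $a_n$ with
$$a_0=\alpha,\qquad(1-\theta_n)a_{n+1}=\kappa\beta_n-\theta_na_n,\qquad\sup_{n\ge1}|a_n|\le M.\tag{4.7}$$

If $\Gamma$ has the Aubin property, (4.6) holds for $\alpha=1$, $\beta_n\equiv0$ and any $M>\widehat{\operatorname{lip}}_u\Gamma$. Then (4.7) excludes $\theta_n=1$ for every $n$ and gives $|a_n|=Q(0,n)$. Hence $P(\kappa)\le\widehat{\operatorname{lip}}_u\Gamma<\infty$. This proves (ii), since $P(\kappa)=\infty$ when $\theta_n$ is a constant in $(1/2,1)$.

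If $\Sigma$ has the Aubin property, so does $\Gamma$, and thus all $\theta_n<1$. Now (4.6) holds for $\alpha=0$ and any $M>\widehat{\operatorname{lip}}_\eta\Sigma$. Take $\beta_n=(-1)^n$ for $n<N$ and $\beta_n=0$ afterwards. Then (4.7) gives $|a_N|=\kappa s_N$. Hence $\kappa L(\kappa)\le\widehat{\operatorname{lip}}_\eta\Sigma$. Theorem 3.3(i) completes the proof. $\square$

**Remark 4.3.** For strongly regular $T$, estimate (3.20) of [3] asserts that $\widehat{\operatorname{lip}}_y\Gamma\le\bar\kappa/(1-\theta)$. Theorem 4.1 with constant $\lambda_n$ shows that the denominator must be $1-2\theta$. The latter is what the argument given there yields, through its inequality (3.15).

**Remark 4.4.** Strong regularity cannot be replaced by metric regularity in Theorem 4.2. For $T(x)=x+[0,\infty)$ on $\mathbb R$, which has modulus $1$, the iteration reads $x_{n+1}+g_n(x_{n+1}-x_n)\le y_n$. If $\lambda_0<1$, subtracting
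$$\frac{\|\eta'-\eta\|_\infty+\lambda_0|u'-u|}{1-\lambda_0}$$
from every term of $\xi\in\Sigma(u,\eta)$ near $\bar\xi$ produces an element of $\Sigma(u',\eta')$, for data near $(0,0)$. Thus $\Sigma$ has the Aubin property regardless of $\lambda_1,\lambda_2,\dots$.

## 5 The classical method in Hilbert spaces

The example in Theorem 4.1 uses the $\ell_1$ norm in an essential way. In Hilbert spaces, the classical method with a constant parameter is less sensitive to a constant perturbation. The following theorem determines the worst modulus up to the additive term $4\bar\kappa$.

**Theorem 5.1.** *Let $X=Y$ be a Hilbert space and $g_n=\lambda I$ for all $n$. If $T$ is metrically regular around $(\bar x,0)$ with modulus $\bar\kappa$ and $\bar\kappa\lambda<1/2$, then*
$$\widehat{\operatorname{lip}}_y\Gamma\le\frac{\bar\kappa}{\sqrt{1-4\bar\kappa^2\lambda^2}}+4\bar\kappa.$$
*For any $\bar\kappa,\lambda>0$ with $\bar\kappa\lambda<1/2$, there is a strongly regular mapping in the Euclidean plane, with modulus $\bar\kappa$, for which $\widehat{\operatorname{lip}}_y\Gamma\ge\bar\kappa/\sqrt{1-4\bar\kappa^2\lambda^2}$.*

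*Proof.* Fix $\bar\kappa<\kappa_1<\kappa$ with $\theta:=\kappa\lambda<1/2$. We use a hyperbolic rotation of the graph, analogous to the loop transformations of control theory. Consider the linear automorphism
$$A(x,w):=(x+\kappa\theta w,\ w+\lambda x),$$
and define $G$ by $\operatorname{gph}G:=A(\operatorname{gph}T)$. If $(b^*,a^*)$ is a Fréchet normal to $\operatorname{gph}G$ at $A(x,w)$, then
$$(x^*,w^*):=A^*(b^*,a^*)=(b^*+\lambda a^*,\ \kappa\theta b^*+a^*)$$
is a Fréchet normal to $\operatorname{gph}T$ at $(x,w)$. Near the reference point, Theorem 2.2 gives $\|w^*\|\le\kappa_1\|x^*\|$. Since $(1-\theta^2)b^*=x^*-\lambda w^*$, it follows that $\|x^*\|\ge(1-\theta)\|b^*\|$. Expanding the squares, we get
$$(1-\theta^2)(\kappa^2\|b^*\|^2-\|a^*\|^2)=\kappa^2\|x^*\|^2-\|w^*\|^2\ge(\kappa^2-\kappa_1^2)(1-\theta)^2\|b^*\|^2 .$$
By Theorem 2.2 again, the regularity modulus of $G$ at $A(\bar x,0)$ is strictly less than $\kappa$.

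Let $\xi\in\Gamma(u,y)$ and $y'$ be given, with all data close to their reference values. Put $d:=\kappa(y'-y)$ and $x_0':=u$. We construct $x_n'$ inductively, writing $e_n:=x_n'-x_n$.

For $w:=y-\lambda(x_{n+1}-x_n)$, the point $A(x_{n+1},w)\in\operatorname{gph}G$ has second coordinate $y+\lambda x_n$. Regularity of $G$ provides $(x'_{n+1},w')\in\operatorname{gph}T$ such that $w'+\lambda x'_{n+1}=y'+\lambda x_n'$ and, with $\omega:=w'-w$,
$$\|e_{n+1}+\kappa\theta\omega\|\le\kappa\|\omega+\lambda e_{n+1}\|.$$
In particular, $x'_{n+1}$ is a proximal iterate for $y'$. On squaring, the mixed terms cancel, and we obtain
$$\|e_{n+1}\|\le\kappa\|\omega\|=\|d+\theta(e_n-e_{n+1})\|.$$
Set $f_n:=e_n+2\theta d$. Squaring again and using the parallelogram identity gives
$$\begin{aligned}\|f_{n+1}\|^2&\le(1-4\theta^2)\|d\|^2+2\theta\langle d,f_n+f_{n+1}\rangle+\theta^2\|f_n-f_{n+1}\|^2\\&=(2-4\theta^2)\|d\|^2-\|d-\theta(f_n+f_{n+1})\|^2+2\theta^2\big(\|f_n\|^2+\|f_{n+1}\|^2\big).\end{aligned}$$
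Let $H:=(1-4\theta^2)^{-1/2}$. Since $f_0=2\theta d$, induction yields $\|f_n\|^2\le(1+H^2)\|d\|^2$. Hence
$$\|e_n\|\le(H+2)\|d\|\quad\text{for all }n.$$
This bound also keeps the construction in the neighborhood where $G$ is regular.

To obtain a convergent sequence, let $x:=\lim_nx_n$ and choose $x'\in T^{-1}(y')$ with $\|x'-x\|\le\|d\|$. Given $\varepsilon>0$, take $N$ such that $\|x_n-x\|\le\varepsilon$ for $n\ge N$. Keep $x_1',\dots,x_N'$, and continue by Lemma 3.2 with the constant reference sequence $x'$. The new iterates converge to $x'$ and, since $q_n=\theta/(1-\theta)<1$, satisfy $\|x_n'-x'\|\le\|x_N'-x'\|$. Therefore
$$\|x_n'-x_n\|\le\|e_N\|+2\|d\|+2\varepsilon\le(H+4)\|d\|+2\varepsilon,\qquad n>N.$$
Letting $\varepsilon\downarrow0$ and then $\kappa\downarrow\bar\kappa$ proves the upper bound.

For the lower bound, use (4.1) with $\kappa=\bar\kappa$, $\theta=\bar\kappa\lambda$, $\alpha=2\theta$ and $\beta=\sqrt{1-4\theta^2}$. The Euclidean regularity modulus is $\bar\kappa$. By (4.3), the iterates for $h=0$ converge to $0$ with ratio $\rho:=2\theta^2/(1-2\theta^2)<1$. For fixed $n$ and small $h>0$, the $n$th iterate moves by
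$$\frac{\bar\kappa\beta h}{1-2\theta^2}\sum_{j<n}\rho^j=\frac{\bar\kappa h\,(1-\rho^n)}{\sqrt{1-4\theta^2}}.$$
Since $t_0$ can be arbitrarily small and $n$ arbitrarily large, the assertion follows. $\square$
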